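\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sL}{\mathsf L}
\newcommand{\ii}{\mathrm i}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\intr}{int}

\title{Ergodic McKean--Vlasov Games with Payoff-Irrelevant Signals: Global Smooth Solutions of the Master Equations and a Markov Folk Theorem}
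\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player ergodic McKean--Vlasov games in which each player controls, at quadratic cost, a diffusion on a torus and one payoff-irrelevant real signal. The state costs are polynomials in the two marginal laws on the torus, with analytic kernels of any size, and each depends on the opponent's law. We prove that every strictly feasible pair of costs is the pair of ergodic constants of a global smooth solution of the coupled Master equations, whose equilibrium flow has a globally attracting invariant law. These solutions give Nash equilibria against deviations with convergent laws. If each cost is convex in the player's own law and concave in the opponent's, the constants of the solutions that resist all deviations are, up to boundary points, exactly the feasible and individually rational ones. The proof treats the Master equations as a Dirac-type evolution in the signals.
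\end{abstract}

\section{Introduction}

Feedback Nash equilibria of differential games are described by systems of Hamilton--Jacobi--Bellman (HJB) equations. For nondegenerate diffusions in finite dimension these systems are elliptic, and ergodic problems can be solved for large data \cite{BF}. Without noise they are of first order, and their Cauchy problem can be ill posed \cite{BS}. Games between McKean--Vlasov controllers \cite{BHL} share the second difficulty even when the noise is nondegenerate, because the law of the state evolves deterministically.

Song, Wang, Xu and Zhu \cite{SWXZ} introduced the ergodic version of these games. They showed that a classical solution of the coupled Master equations yields a Nash equilibrium if its state law converges, and they solved linear-quadratic examples. They also observed that the ergodic constants are not unique, in contrast with the scalar cell problem, and they used stability to select among them. Two questions remain. Do global, stable, classical solutions exist for large data outside the linear-quadratic class? If so, which constants occur?

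We answer both questions for games of the form
\begin{equation}\label{eq:X}
\begin{aligned}
dX_{i,t}&=\alpha_{i,t}\,dt+\sqrt2\,dW_{i,t}, && X_{i,t}\in\T^d,\\
dZ_{i,t}&=\big(\beta_{i,t}+\E[Z_{i,t}]-Z_{i,t}\big)dt+\sqrt2\,dB_{i,t}, && Z_{i,t}\in\R,
\end{aligned}
\end{equation}
where player $i$ minimizes the long-run average of
\begin{equation}\label{eq:ell}
\ell_i(t)=F_i(\mu_{i,t},\mu_{j,t})+\tfrac12\E\big[|\alpha_{i,t}|^2+\beta_{i,t}^2\big].
\end{equation}
Here $\mu_{i,t}$ is the law of $X_{i,t}$, and $\{i,j\}=\{1,2\}$ throughout. The coordinate $Z_i$ is a \emph{signal}: it is costly to move, and it enters neither $F_1$ nor $F_2$. The signals are an essential hypothesis of our construction.

Our first contribution is Theorem \ref{thm:1}. Let each $F_i$ be a polynomial with an analytic kernel that depends on the opponent's law. Then every strictly feasible pair $(c_1,c_2)$ is attained by a smooth solution of the Master equations on the whole Wasserstein space, with bounded Lipschitz feedbacks and a globally attracting invariant law. No smallness, convexity or monotonicity is required. In this class, therefore, stability excludes no strictly feasible constants.

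As in \cite{SWXZ}, these are equilibria against deviations whose laws converge. Our second contribution, Theorem \ref{thm:2}, concerns arbitrary deviations. For convex--concave costs it identifies the attainable constants, up to boundary points, with the feasible and individually rational ones. This is a folk theorem in smooth stationary Markov strategies that form an exact equilibrium from every initial law.

Folk theorems for differential games usually rely on strategies with memory \cite{BCR}. The closest result we know is that of Cardaliaguet and Rainer \cite{CR}, who obtain an interval of limit payoffs in ergodic $N$-player games from $\e$-equilibria in trigger strategies. We follow them in using stationary laws both as targets and as punishments. Continua of Markov equilibria are known for deterministic games with a scalar state \cite{TM,BP}. Recent work treats open-loop ergodic equilibria \cite{TZ}, scalar ergodic equations on the Wasserstein space \cite{BZ}, and discounted mean-field type games in discrete time \cite{LL}. None of these works constructs classical solutions of the coupled Master equations.

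In our equilibria the mean of $Z_j$ records the excess cost that player $i$ has yet to bear. Promised values as state variables go back to \cite{APS}, and letting each player govern the other's continuation value is the idea of belief-free equilibria \cite{EV,Pic}. The difficulty here is that keeping this record must be exactly optimal under a strictly convex cost. We reduce this requirement to an evolution equation in the signals with a skew-adjoint principal part. The equation has second order in $x$ and is nonlinear in its highest derivatives, so neither the Cauchy--Kovalevskaya theorem nor a direct energy method applies. We solve it first along an imaginary direction, where it is elliptic, and then continue the solution along the real axis.

Section \ref{sec:2} formulates the game and states the theorems. Section \ref{sec:3} constructs the solutions. Section \ref{sec:4} proves their stability and completes the proofs, and Section \ref{sec:5} lists open questions.

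We write $\T=\R/2\pi\mathbb Z$ and give every torus its normalized Lebesgue measure. The space of probability measures on $S$ is $\cP(S)$, and $\mathbb W_2$ is the Wasserstein distance. The set of smooth positive probability densities on $\T^d$ is $\cP_+$. The imaginary unit is $\ii$, and constants $C$ may change from line to line.

\section{The Ergodic Game with Signals}\label{sec:2}

\subsection{Problem Setup}

In \eqref{eq:X}, $W_1,W_2,B_1,B_2$ are independent standard Brownian motions on a filtered probability space. Let $m_t$ be the law of $(X_t,Z_t)$, where $m_0$ is any law with finite second moment. Let $\mu_t\in\cP(\T^{2d})$ be the law of $X_t$, and let $z_t=\E[Z_t]\in\R^2$.

\begin{assumption}\label{asm:F}
For $i=1,2$, we have $F_i(\mu_i,\mu_j)=\int K_i\,d(\mu_i^{\otimes n}\otimes\mu_j^{\otimes n})$ for some $n\ge1$ and some real analytic function $K_i$. Moreover, $F_i$ is not independent of its second argument.
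\end{assumption}

We consider bounded Lipschitz feedbacks $\bar\alpha_i(z,\mu,x)$ and $\bar\beta_i(z,\mu)$. A \emph{deviation} of player $i$ is any progressively measurable process $(\alpha_i,\beta_i)$ that is square integrable on bounded time intervals. Player $j$ keeps her feedback, so \eqref{eq:X} has a unique strong solution. A deviation is \emph{convergent} if $m_t$ converges in $\mathbb W_2$. Deviations that are admissible in the sense of \cite{SWXZ} have this property.

\subsection{Flat Derivatives and the Master Equations}

We call $v(z,\mu)$ \emph{smooth} if its derivatives of all orders exist and are jointly continuous. These are taken in $z$, in $\mu$ in the flat sense \cite[Chapter 5]{CD}, and in the space variables of the flat derivatives. Put
\[
\sL v=\int\Delta_x\frac{\delta v}{\delta\mu}\,d\mu,\qquad
\Gamma_k(u,v)=\int\nabla_{x_k}\frac{\delta u}{\delta\mu}\cdot\nabla_{x_k}\frac{\delta v}{\delta\mu}\,d\mu .
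\]
For functions that depend on $m$ through $(z,\mu)$, the Master equations of \cite{SWXZ} for our game read
\begin{equation}\label{eq:M}
\sL v_i-\tfrac12\Gamma_i(v_i,v_i)-\Gamma_j(v_i,v_j)-\tfrac12(\partial_{z_i}v_i)^2-\partial_{z_j}v_i\,\partial_{z_j}v_j+F_i=c_i,
\end{equation}
and the associated feedbacks are
\begin{equation}\label{eq:fb}
\bar\alpha_i=-\nabla_{x_i}\frac{\delta v_i}{\delta\mu},\qquad \bar\beta_i=-\partial_{z_i}v_i .
\end{equation}

\begin{definition}
A \emph{stabilizing solution} is a smooth solution of \eqref{eq:M} on $\R^2\times\cP(\T^{2d})$ with two properties. The feedbacks \eqref{eq:fb} are bounded and Lipschitz. Under them, $m_t$ converges in $\mathbb W_2$ to the same law $m^*$ for every $m_0$.

A stabilizing solution is \emph{robust} if, for each $i$, every $m_0$ and every deviation of player $i$,
\begin{equation}\label{eq:NE}
\liminf_{T\to\infty}\frac1T\int_0^T\ell_i(t)\,dt\ge c_i .
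\end{equation}
We denote by $\cK$ and $\cK_{\rm rob}$ the sets of constants $c=(c_1,c_2)$ of stabilizing and of robust solutions.
\end{definition}

The law $m^*$ is then the unique invariant law. Our solutions grow cubically in $z$, which \cite{SWXZ} does not allow, so we include a version of their verification argument.

\begin{proposition}\label{p:ver}
Consider a stabilizing solution and any $m_0$. Under \eqref{eq:fb} the long-run average of $\ell_i$ equals $c_i$. Every convergent deviation of player $i$ satisfies \eqref{eq:NE} and
\begin{equation}\label{eq:aux}
\lim_{T\to\infty}\int_0^T(\ell_i-c_i)\,dt\ \ge\ v_i(m_0)-v_i(m^*),
\end{equation}
with equality under \eqref{eq:fb}.
\end{proposition}

\begin{proof}
For any deviation, the chain rule for flows of measures \cite[Chapter 5]{CD}, the relation $\dot z_t=\E[\beta_t]$ and \eqref{eq:M} give
\begin{equation}\label{eq:id}
\int_0^T(\ell_i-c_i)\,dt=v_i(m_0)-v_i(m_T)+\frac12\int_0^T\E\big[|\alpha_i-\bar\alpha_i|^2+|\beta_i-\bar\beta_i|^2\big]dt .
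\end{equation}
This proves the statements about \eqref{eq:fb}. Suppose now that $m_t\to m_\infty$. If the last integral diverges, the left side of \eqref{eq:aux} is $+\infty$. Otherwise, integrate the equation for $z_t$ and the weak equation for $\mu_t$ over $[T,T+1]$, and let $T\to\infty$. We find that $\bar\beta(z_\infty,\mu_\infty)=0$ and that $\mu_\infty$ is invariant for the drift $\bar\alpha(z_\infty,\mu_\infty,\cdot)$. The equilibrium flow from $m_\infty$ therefore keeps $(z,\mu)$ constant. Since it converges to $m^*$, we get $v_i(m_\infty)=v_i(m^*)$. This proves \eqref{eq:aux}, and \eqref{eq:NE} follows.
\end{proof}

\subsection{The Set of Ergodic Constants}

The Fisher information of $\mu\in\cP(\T^d)$ is
\[
I(\mu)=\sup_{\phi\in C^\infty(\T^d)}\int(2\Delta\phi-|\nabla\phi|^2)\,d\mu .
\]
It is convex and does not increase under convolution. For $\rho\in\cP_+$ it equals $\int|\nabla\log\rho|^2\rho$, the energy of the drift $\nabla\log\rho$ that keeps $\rho$ invariant. Define the stationary costs and the \emph{feasible set} by
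\begin{gather*}
\bar\ell_i(\mu_i,\mu_j)=F_i(\mu_i,\mu_j)+\tfrac12I(\mu_i),\\
\cF=\{c\in\R^2:\text{ there are }\mu_1,\mu_2\text{ with }\bar\ell_i(\mu_i,\mu_j)\le c_i,\ i=1,2\}.
\end{gather*}
The interior of $\cF$ is never empty, and we call its points \emph{strictly feasible}. The \emph{threat level} $\bar c_i$ is defined by
\begin{equation}\label{eq:threat}
\bar c_i=\sup_{\varpi\in\cP(\T^d)}\lambda_i(\varpi),\qquad
\lambda_i(\varpi)=\sup_{T>0}\ \inf\ \frac1T\int_0^T\Big(F_i(\mu_{i,t},\varpi)+\tfrac12\E|\alpha_{i,t}|^2\Big)dt .
\end{equation}
The infimum is over all filtered spaces, initial states and controls for $X_i$.

\begin{theorem}\label{thm:1}
Under Assumption \ref{asm:F}, we have $\intr\cF\subset\cK\subset\cF$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let Assumption \ref{asm:F} hold, and let each $F_i$ be concave in $\mu_j$. Put $\mathcal E=\{c\in\cF:c_1\le\bar c_1,\ c_2\le\bar c_2\}$.
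\begin{itemize}
\item[(i)] We have $\intr\mathcal E\subset\cK_{\rm rob}$.
\item[(ii)] If each $F_i$ is also convex in $\mu_i$, then $\cK_{\rm rob}\subset\mathcal E$ and
\begin{equation}\label{eq:minmax}
\bar c_i=\max_{\varpi}\inf_{\rho\in\cP_+}\bar\ell_i(\rho,\varpi)=\inf_{\rho\in\cP_+}\max_{\varpi}\bar\ell_i(\rho,\varpi).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Convexity and concavity refer to mixtures of measures. The concavity hypothesis holds whenever the players interact through a pair potential, since $F_i$ is then affine in $\mu_j$. Without signals, a smooth $v_i$ would be bounded, and \eqref{eq:id} would give \eqref{eq:NE} for all deviations. The proof of Theorem \ref{thm:2}(ii) would then force $c_i\le\bar c_i$ for convex--concave costs. Hence Theorem \ref{thm:1} is false without signals.
\end{remark}

\begin{example}
Let $d=1$ and $F_i=\E[\cos X_j]$. The functions $v_i=F_i$ solve \eqref{eq:M} with $c=(0,0)$ and zero controls. Here $\bar c_i=1$. The density $\rho=1-2^{-1/2}\cos x$ has $I(\rho)=1-2^{-1/2}$, so $\bar\ell_i(\rho,\rho)=(1-\sqrt2)/2$. Thus $\cK_{\rm rob}$ contains the open square $\big((1-\sqrt2)/2,\,1\big)^2$. In particular, some smooth Markov equilibria are strictly better for both players than the one with zero controls.
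\end{example}

\section{Construction of Global Solutions}\label{sec:3}

Fix $c\in\intr\cF$. After convolution with a heat kernel, we obtain $\rho_1^*,\rho_2^*\in\cP_+$ with
\begin{equation}\label{eq:strict}
\bar\ell_i(\rho_i^*,\rho_j^*)<c_i,\qquad i=1,2.
\end{equation}
We also fix $\hat\rho_1,\hat\rho_2\in\cP_+$ and put $\bar\rho_i(\theta)=(1-\theta)\rho_i^*+\theta\hat\rho_i$. We suppose that, for $i=1,2$,
\begin{equation}\label{eq:harm}
\text{the polynomial }\ \theta^{-1}\big[F_i(\rho_i^*,\bar\rho_j(\theta))-F_i(\rho_i^*,\rho_j^*)\big]\ \text{ is positive on }[0,1].
\end{equation}
Section \ref{sec:4} shows that such a choice is possible. Finally, let
\[
g(\tau)=\tan\tau+\tfrac13\tan^3\tau,\qquad\text{so that}\qquad g'(\tau)=\cos^{-4}\tau\quad\text{for }|\tau|<\pi/2 .
\]

\subsection{Paths of Stationary Laws}

Player $i$ will hold her law close to a density $\rho_i(\tau_i)$, where $\tau_i$ is a function of her mean signal. The next lemma chooses these densities so that the signals will be stable.

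\begin{lemma}\label{lem:path}
There are densities $\rho_i(\tau)\in\cP_+$, polynomial in $\sin\tau$ and trigonometric polynomials in $x$, with $\rho_i(\pi/2)$ as close to $\hat\rho_i$ in the uniform norm as we wish, such that the following holds. Define $p_1,p_2:\R^2\to\R$ by
\[
p_j\big(g(\tau_1),g(\tau_2)\big)=\bar\ell_i\big(\rho_i(\tau_i),\rho_j(\tau_j)\big)-c_i .
\]
Then $p_j$ has bounded derivatives of all orders, and for some $\gamma>0$ and $\xi_-<\xi_+$,
\begin{itemize}
\item[(P1)] $p_j(\xi)\ge\gamma$ if $\xi_j\ge\xi_+$;
\item[(P2)] $p_j(\xi)\le-\gamma$ if $\xi_j\le\xi_-$ and $\xi_i\le\xi_+$;
\item[(P3)] $\partial_{\xi_j}p_j-|\partial_{\xi_i}p_j|\ge\gamma$ on $[\xi_-,\xi_+]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Define polynomials $q_j$ by
\[
F_i(\bar\rho_i(\theta_i),\bar\rho_j(\theta_j))-F_i(\bar\rho_i(\theta_i),\rho_j^*)=\theta_jq_j(\theta_1,\theta_2).
\]
By \eqref{eq:strict} and \eqref{eq:harm}, we can choose $\theta_0\in(0,1/2)$ and $J=[-\theta_0,1]$ such that
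\[
\bar\rho_i(\theta_i)>0,\qquad \bar\ell_i(\bar\rho_i(\theta_i),\rho_j^*)<c_i,\qquad q_j>0
\qquad\text{for }|\theta_i|\le2\theta_0,\ \theta_j\in J.
\]
Let $P\ge0$ be smooth on $J$, zero on $[-\theta_0,\theta_0]$, and large on $[2\theta_0,1]$. Then
\[
e_i(\theta):=c_i-F_i(\bar\rho_i(\theta),\rho_j^*)+P(\theta)>\tfrac12I(\bar\rho_i(\theta))\qquad\text{on }J.
\]
Consider on $J^2$ the functions
\[
\bar p_j=e_i(\theta_i)+F_i(\bar\rho_i(\theta_i),\bar\rho_j(\theta_j))-c_i=\theta_jq_j+P(\theta_i).
\]
We have $\bar p_j>0$ if $\theta_j>0$, and $\bar p_j<0$ if $\theta_j<0$ and $\theta_i\le\theta_0$. The Jacobian of $(\bar p_1,\bar p_2)$ at the origin is diagonal with positive entries. Substitute $\theta=\frac{1-\theta_0}2+\frac{1+\theta_0}2\sin\tau$ and $\xi=g(\tau)$. By compactness, $\bar p$ satisfies (P1)--(P3) for a short interval $[\xi_-,\xi_+]$ around the point where $\theta=0$. With a smaller $\gamma$, these properties persist under perturbations that are small in $C^1(J^2)$.

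It remains to realize $e_i$ approximately as half a Fisher information. Let $\rho_i^N(\theta)$ be the probability density proportional to
\[
\bar\rho_i(\theta)\exp\big(N^{-1}A_i(\theta)\sin Nx^1\big),\qquad A_i=2\big(e_i-\tfrac12I(\bar\rho_i)\big)^{1/2},
\]
where $x^1$ is the first coordinate of $x$. As $N\to\infty$, $\rho_i^N$ and $\partial_\theta\rho_i^N$ converge uniformly to $\bar\rho_i$ and $\partial_\theta\bar\rho_i$. The gradient of $\log\rho_i^N$ has the additional term $A_i\cos Nx^1$ in its first component. The Riemann--Lebesgue lemma therefore gives
\[
\tfrac12I(\rho_i^N)\to\tfrac12I(\bar\rho_i)+\tfrac14A_i^2=e_i\qquad\text{in }C^1(J).
\]
Fix a large $N$, and approximate $\rho_i^N$ in $C^2(J\times\T^d)$ by densities that are polynomial in $\theta$ and trigonometric polynomials in $x$. The resulting $p_j$ satisfy (P1)--(P3). Their derivatives are bounded because $d\tau/d\xi=\cos^4\tau$.
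\end{proof}

Let $\chi_i(\tau,\cdot)$ be the mean-zero solution of
\begin{equation}\label{eq:chi}
\partial_\tau\rho_i+\dv(\rho_i\nabla\chi_i)=0 .
\end{equation}
It is jointly analytic in $(\tau,x)$. Indeed, $(\tau,h)\mapsto\chi_i(\tau,\cdot+h)$ is obtained by applying the inverse of an analytic family of isomorphisms between H\"older spaces to an analytic right side. Set
\[
U_i=-\int\log\rho_i(\tau_i,x_i)\,\mu(dx),\qquad S_i=\int\chi_i(\tau_i,x_i)\,\mu(dx).
\]
The main result of this section is the following.

\begin{proposition}\label{p:exist}
For all small $\e>0$ there are smooth real functions $w_1,w_2$ on $[-\pi/2,\pi/2]^2\times\cP(\T^{2d})$, bounded together with each of their derivatives uniformly in $\e$, such that
\begin{equation}\label{eq:ansatz}
v_i=\e^{-3}g(\tau_j)+\e^{-1}S_j+U_i+\e w_i(\tau,\mu),\qquad \tau_k=\arctan(\e z_k),
\end{equation}
solves \eqref{eq:M} on $\R^2\times\cP(\T^{2d})$.
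\end{proposition}

The two large terms of \eqref{eq:ansatz} involve only the state of player $j$, so they do not enter the feedback of player $i$. We first derive the equation for $w$, then prove two lemmas, and complete the proof in Section \ref{sec:proofexist}.

\subsection{Reduction to an Evolution in the Signals}

Let $\partial_k$ be the derivative in $\tau_k$ at fixed $\mu$, so that $\partial_{z_k}=\e\cos^2\tau_k\,\partial_k$. Insert \eqref{eq:ansatz} into \eqref{eq:M}. The coefficient of $\e^{-1}$ is
\[
\sL S_j-\Gamma_j(S_j,U_j)-\partial_jU_j=\int\big(\Delta\chi_j+\nabla\chi_j\cdot\nabla\log\rho_j+\partial_\tau\log\rho_j\big)d\mu,
\]
which vanishes by \eqref{eq:chi}. The remaining terms give
\begin{equation}\label{eq:w}
D_jw_j=G_i+\e\cB w_i-\e Q_i(w),
\end{equation}
where
\begin{align*}
D_j&=\partial_j+\Gamma_j(S_j,\cdot),\qquad \cB=\sL-\Gamma_1(U_1,\cdot)-\Gamma_2(U_2,\cdot),\\
G_i&=\sL U_i-\tfrac12\Gamma_i(U_i,U_i)+F_i-c_i,\\
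Q_i(w)&=\tfrac\e2\Gamma_i(w_i,w_i)+\e\Gamma_j(w_i,w_j)+\tfrac\e2\cos^4\tau_i\,\big(\partial_iU_i+\e\partial_iw_i\big)^2\\
&\quad+\cos^4\tau_j\,\big(\partial_jS_j+\e^2\partial_jw_i\big)\big(\partial_jU_j+\e\partial_jw_j\big).
\end{align*}

We straighten $D_1$ and $D_2$ by Moser's construction \cite{Mos}. By \eqref{eq:chi}, the flow of $\nabla\chi_i$ transports $\rho_i(0)$ to $\rho_i(\tau)$. It is a function of $\sin\tau$, hence periodic in $\tau$. The same construction along the segment from $1$ to $\rho_i(0)$ transports Lebesgue measure to $\rho_i(0)$. Composing the two maps gives diffeomorphisms $\Phi_i^\tau$ that push Lebesgue measure to $\rho_i(\tau)$. They are jointly analytic and $2\pi$-periodic in $\tau$.

From now on we use the variables $(\tau,\nu)$, where
\[
\mu=(\Phi_1^{\tau_1}\times\Phi_2^{\tau_2})_\#\nu .
\]
Then $D_k$ is the derivative in $\tau_k$ at fixed $\nu$. Let $a_k=(\nabla\Phi_k^{\tau_k})^{-1}(\nabla\Phi_k^{\tau_k})^{-\top}$, where $\nabla\Phi$ is the Jacobian matrix, and let $a=\mathrm{diag}(a_1,a_2)$. The operator $\Delta+\nabla\log\rho_k\cdot\nabla$ is associated with the form $\int|\nabla\phi|^2\rho_k$ in $L^2(\rho_k)$. Changing variables in this form gives
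\begin{equation}\label{eq:gauge}
\cB w=\int\dv_y\Big(a\nabla_y\frac{\delta w}{\delta\nu}\Big)d\nu,\qquad
\Gamma_k(u,w)=\int a_k\nabla_{y_k}\frac{\delta u}{\delta\nu}\cdot\nabla_{y_k}\frac{\delta w}{\delta\nu}\,d\nu .
\end{equation}

Finally, put $\tau_1=\sigma+s$ and $\tau_2=\sigma-s$. Then $2D_1=\partial_\sigma+\partial_s$ and $2D_2=\partial_\sigma-\partial_s$. The linear part of \eqref{eq:w} becomes $\partial_sw=\cD^0(s)w$, with the Dirac-type operator
\begin{equation}\label{eq:dirac}
\cD^0(s)=\begin{pmatrix}-\partial_\sigma&2\e\cB\\-2\e\cB&\partial_\sigma\end{pmatrix}.
\end{equation}
It suffices to solve \eqref{eq:w} for $\sigma\in\T$ and $|s|\le2$. We fix $b\in(0,1)$ such that all coefficients and kernels extend holomorphically in $s$ to a neighborhood of the closure of
\[
\Sigma=\{s\in\mathbb C:\mathrm{dist}(s,[-2,2])<b\},
\]
and remain analytic in the other variables.

\subsection{An Existence Lemma without Initial Data}

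In the next lemma the perturbation has the same order as the principal part. We prescribe no initial value, and the proof selects one.

\begin{lemma}\label{lem:abs}
Let $\cY\subset\cX$ be complex Banach spaces with $\|\cdot\|\le\|\cdot\|_\cY$, where $\|\cdot\|$ is the norm of $\cX$. Let $\cD:\Sigma\to L(\cY,\cX)$ be holomorphic and bounded by $M\ge1$. Suppose that, for $s\in[-2,2]$,
\begin{itemize}
\item[(a)] $\|u\|_\cY\le M(\|u\|+\|\cD(s)u\|)$;
\item[(b)] for real $l\ne0$, the map $l-\cD(s):\cY\to\cX$ is bijective and $|l|\,\|u\|\le\|(l-\cD(s))u\|$.
\end{itemize}
For $p\in\cY\times\cX$, let $\cN(s,p)=N_0(s)+N_1(s)p+N_2(s)(p,p)\in\cX$, where the $k$-linear maps $N_k(s)$ are holomorphic on $\Sigma$ with norms at most $n_k$, and $n_0>0$.

There are $\gamma_0,\delta_*,C>0$, depending only on $M$ and $b$, with the following property. If $n_1\le\gamma_0$ and $n_0n_2\le\gamma_0$, then
\begin{equation}\label{eq:abs}
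u'=\cD(s)u+\cN(s,(u,u'))
\end{equation}
has a $\cY$-valued holomorphic solution on the $\delta_*$-neighborhood of $[-2,2]$, with $\|u\|_\cY\le Cn_0$. If both spaces carry a common isometric conjugation for which $\cD$ and $\cN$ are real at real $s$, then $u$ can be taken real at real $s$.
\end{lemma}

\begin{proof}
After dividing $u$ by $n_0$, we may assume that $n_0=1$ and $n_1,n_2\le\gamma_0$.

\emph{Step 1: an elliptic problem in the imaginary direction.} For $k=0,2$, let $A^k(\cX)$ be the space of functions on $\T$ with norm $\sum_l(1+|l|)^k\|\hat f(l)\|$. These norms are submultiplicative, and $C^4\subset A^2\subset C^2\subset A^0$. For $r\in(0,1)$, let $\mathcal W^k$ be the space with norm $\|W\|_{A^k(\cY)}+r^{-1}\|W'\|_{A^k(\cX)}$.

Fix three smooth real functions on $\T$. The function $\psi$ is odd, with $\psi(\theta)=\theta$ on $[-1,1]$. The function $\phi$ is supported in $(-1,1)$, with $\phi(0)=1$. The function $\kappa$ is even, has mean one and vanishes on $[-1,1]$. For small $\zeta\in\mathbb C$, put
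\begin{gather*}
s_\zeta=\ii r(\psi+\zeta\phi),\qquad d_\zeta W=\frac{W'}{\ii r(1+\zeta\phi')},\\
L_\zeta(W,h)=\Big(d_\zeta W-\cD(s_\zeta)W-\kappa h,\ \int_\T(1+\zeta\phi')W\Big).
\end{gather*}
Thus $L_\zeta$ maps $\mathcal W^k\times\cX$ to $A^k(\cX)\times\cY$.

Suppose first that $\zeta=0$ and that $\cD(s_0)$ is replaced by $\cD(0)$. The equation with right side $(f,y)$ then has the unique solution
\begin{gather*}
\hat W(0)=y,\qquad h=-\hat f(0)-\cD(0)y,\\
\hat W(l)=\big(l/r-\cD(0)\big)^{-1}\big(\hat f(l)+\hat\kappa(l)h\big)\quad\text{for }l\ne0.
\end{gather*}
By (a) and (b), this inverse is bounded independently of $r$. The true operator $L_\zeta$ differs from the frozen one by $O(r+|\zeta|)$. We can therefore fix $r,\zeta_0\in(0,1)$ such that $L_\zeta$ is uniformly invertible for $|\zeta|<\zeta_0$ and $k=0,2$, and such that $\zeta_0\|\phi'\|_\infty<1/2$.

Define $W^0_\zeta=0$ and
\[
L_\zeta(W_\zeta^{n+1},h_\zeta^{n+1})=\big(\cN(s_\zeta,(W^n_\zeta,d_\zeta W^n_\zeta)),\,0\big).
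\]
For small $\gamma_0$ this iteration is a contraction on a fixed ball of $\mathcal W^2$. The iterates are holomorphic in $\zeta$, uniformly bounded, and uniformly convergent.

\emph{Step 2: analyticity near $s=0$.} We use a version of Angenent's parameter trick \cite{Ang}. For real $\zeta$, the diffeomorphism $\theta\mapsto\theta+\zeta\phi(\theta)$ preserves $[-1,1]$ and is the identity outside it. We claim that
\[
W_\zeta^n(\theta)=W_0^n(\theta+\zeta\phi(\theta)).
\]
By induction and a change of variables, the right side solves the linear problem that defines the left side. It lies in $\mathcal W^0$, where that problem has only one solution. This proves the claim.

The function $u^n(s)=W^n_{s/(\ii r)}(0)$ is holomorphic on the disc $|s|<r\zeta_0$. By the claim, $u^n(\ii r\theta)=W_0^n(\theta)$ for real $|\theta|<\zeta_0$. Since $\kappa$ vanishes there, the identity theorem gives
\begin{equation}\label{eq:iter}
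(u^{n+1})'=\cD u^{n+1}+\cN\big(s,(u^n,(u^n)')\big)
\end{equation}
on the disc. The $u^n$ converge on the disc and satisfy $\|u^n\|_\cY\le C_0$, with $C_0=C_0(M,b)$. In the real case, uniqueness gives $\overline{W_0^n(-\theta)}=W_0^n(\theta)$, so $u^n$ is real at real $s$.

\emph{Step 3: a linear continuation estimate.} We use a decreasing radius of analyticity, as in \cite{LO}. Let $\delta=\delta(s)=\delta_0e^{-\Theta|s|}$, where $\delta_0\le\min(b,r\zeta_0)/4$ and $\Theta>0$ are chosen below. For a function $f$ holomorphic near $[-2,2]$, put $f_k=f^{(k)}/k!$ and
\[
|f|_s=\sum_k\delta^k\|f_k(s)\|,\qquad [f]_s=\sum_k(k+1)\delta^k\|f_k(s)\|,\qquad
\tn f=\sup_{|s|\le2}|f|_s+\int_{-2}^2[f]_s\,ds.
\]
We use the same notation for functions with values in other spaces. The norm $\tn\cdot$ is submultiplicative, because $|\cdot|_s$ is submultiplicative and $[f\tilde f]_s\le[f]_s|\tilde f|_s+|f|_s[\tilde f]_s$.

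Let $\tn f<\infty$. Let $u$ be holomorphic with $\|u\|_\cY\le C_0$ on the disc of Step 2, and suppose that $u'=\cD u+f$ near $0$. We claim that $u$ continues along $[-2,2]$ and that, in $\cY\times\cX$,
\begin{equation}\label{eq:cont}
\tn{(u,u')}\le C(1+\tn f).
\end{equation}
By symmetry we consider only $s\ge0$. Suppose that $u$ has been continued along $[0,S)$, with $S\le2$. There,
\[
u_k'=(k+1)u_{k+1}=\cD u_k+\sum_{l=1}^k\cD_lu_{k-l}+f_k,\qquad \|\cD_l\|\le Mb^{-l}.
\]
Put
\[
x_k=\delta^k\|u_k\|,\qquad y_k=\delta^k\|u_k\|_\cY,\qquad e_k=\delta^k\|f_k\|+M\sum_{l=1}^k(\delta/b)^ly_{k-l}.
\]
Then
\begin{equation}\label{eq:xy}
y_k\le M\big(x_k+(k+1)\delta^{-1}x_{k+1}+e_k\big),\qquad x_k'\le-\Theta kx_k+e_k\quad\text{a.e.}
\end{equation}
The first inequality is (a). The second follows from (b), which gives for $h\downarrow0$
\[
\|u_k(s)\|\le\|(1-h\cD(s))u_k(s)\|\le\|u_k(s-h)\|+h\delta^{-k}e_k+o(h).
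\]

Fix $K$, and let $E_m=\sum_{k\le K}(k+1)^mx_k$ for $m=1,2$. By the definition of $e_k$,
\[
\sum_{k\le K}e_k\le|f|_s+C\delta\sum_{k<K}y_k,\qquad
\sum_{k\le K}(k+1)e_k\le[f]_s+C\delta\sum_{k<K}(k+1)y_k .
\]
Sum the first inequality of \eqref{eq:xy} over $k<K$. For small $\delta_0$ the terms with the factor $C\delta$ can be absorbed, and we obtain
\begin{equation}\label{eq:ysum}
\sum_{k<K}y_k\le C\big(E_1/\delta+|f|_s\big),\qquad \sum_{k<K}(k+1)y_k\le C\big(E_2/\delta+[f]_s\big).
\end{equation}
The second inequality of \eqref{eq:xy} now gives
\[
E_1'\le-\Theta(E_2-E_1)+C_1\big(E_2+[f]_s\big),
\]
where $C_1$ does not depend on $K$ or $\Theta$. Choose $\Theta=C_1+1$. Cauchy's estimates give $E_1(0)\le C$, so Gronwall's lemma yields
\[
\sup_{[0,S)}E_1+\int_0^SE_2\,ds\le C(1+\tn f).
\]
Let $K\to\infty$, and use \eqref{eq:ysum} and $\delta\ge\delta_*:=\delta(2)$. This gives \eqref{eq:cont} on $[0,S)$. In particular, the $\cY$-valued Taylor series of $u$ has radius at least $\delta_*$ at each point of $[0,S)$. Hence $u$ continues past $S$, and the claim follows.

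\emph{Step 4: conclusion.} Apply Step 3 inductively to \eqref{eq:iter}. Since $\tn{N_k}\le Cn_k$, the numbers $J_n=\tn{(u^n,(u^n)')}$ satisfy $J_0=0$ and
\[
J_{n+1}\le C(1+\gamma_0J_n+\gamma_0J_n^2).
\]
They are bounded if $\gamma_0$ is small. Thus the $u^n$ are uniformly bounded in $\cY$ on the $\delta_*$-neighborhood of $[-2,2]$. They converge near $0$, so by Vitali's theorem they converge locally uniformly on this neighborhood. The limit solves \eqref{eq:abs}.
\end{proof}

\subsection{Power Series in the Measure Variable}

We apply Lemma \ref{lem:abs} to series
\[
w(\sigma,\nu)=\sum_{n\ge0}\int w^{(n)}(\sigma,y^1,\dots,y^n)\,d\nu^{\otimes n},\qquad\sigma\in\T,\quad y^h\in\T^{2d},
\]
whose complex kernels are symmetric in $y^1,\dots,y^n$ and have mean zero in each $y^h$. Their Fourier modes are indexed by $(l,k^1,\dots,k^n)$, with every $k^h\ne0$. For $\eta\in(0,1)$ put $\omega(k)=\exp(\eta|k|^{1/2})$. Define Fourier multipliers
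\[
\Lambda=\sum_h|k^h|^2,\qquad\Omega=\omega(l)\prod_h\omega(k^h).
\]
Let $\cA$ be the Banach space of sequences of such kernels with norm
\[
\|w\|=\sum_nR^n\|\Omega w^{(n)}\|_{L^2},\qquad R=2\Big(\sum_{k\in\mathbb Z^{2d}}\omega(k)^{-2}\Big)^{1/2}.
\]

These series converge on the ball of radius $R$ for the Hilbert norm $(\sum_k|\hat\nu(k)|^2\omega(k)^{-2})^{1/2}$. Probability measures lie in the ball of radius $R/2$, and $y\mapsto\delta_y$ is smooth for this norm. Hence every $w\in\cA$ defines a smooth function on $\T\times\cP(\T^{2d})$, and each of its derivatives is bounded by a multiple of $\|w\|$.

For a matrix function $a(\sigma,y)$, let $\cB[a]$ act on kernels by $\sum_h\dv_{y^h}(a(\sigma,y^h)\nabla_{y^h})$. It preserves symmetry and zero means. By \eqref{eq:gauge}, it represents $\cB$ when $a$ is the matrix defined there.

Let $\cX=\cA^2$, where the two components are combined in $L^2$ before summing over $n$. Let $\cY$ be the subspace with norm
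\[
\|u\|_\cY=\|u\|+\|\partial_\sigma u\|+\e\|\Lambda u\| .
\]

\begin{lemma}\label{lem:fock}
\begin{itemize}
\item[(i)] For $s\in\Sigma$, we have $\|uw\|\le C_\eta\|u\|\|w\|$ and $\|\Gamma_k(u,w)\|\le C_\eta\|\Lambda u\|\|\Lambda w\|$.
\item[(ii)] The family $\cD=\Omega^{-1}\cD^0\Omega$ satisfies the hypotheses of Lemma \ref{lem:abs}, and $\|\cD^0-\cD\|_{L(\cY,\cX)}\le C\eta$ on $\Sigma$. Here $M$ and $C$ do not depend on $\e,\eta\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $|q|\le|k-q|$, then $|k|^{1/2}\le|k-q|^{1/2}+\frac12|q|^{1/2}$. Therefore
\[
\sup_k\sum_q\frac{\omega(k)^2}{\omega(q)^2\omega(k-q)^2}<\infty .
\]
By the Cauchy--Schwarz inequality, the $\ell^2$ space with weight $\omega$ is a convolution algebra. The kernels of a product are symmetrized tensor products, multiplied pointwise in $\sigma$. Symmetrization is a contraction, so the first bound follows.

Let $\cA^+$ be defined like $\cA$, with one more free variable $y\in\T^{2d}$ that also carries the weight $\omega$. It is an algebra for the same reason. Integration in $y$ against $\nu$ maps $\cA^+$ to $\cA$ with norm at most $1+R$, as one sees by separating the zero mode in $y$. By symmetry, and since $\Lambda\ge n$ in degree $n$,
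\[
n^2\|\Omega\nabla_{y^1}w^{(n)}\|_{L^2}^2=n\langle\Lambda\Omega w^{(n)},\Omega w^{(n)}\rangle\le\|\Lambda\Omega w^{(n)}\|_{L^2}^2 .
\]
Thus $\|\nabla_y\frac{\delta w}{\delta\nu}\|_{\cA^+}\le\|\Lambda w\|$. The entries of $a$ belong to $\cA^+$, so \eqref{eq:gauge} gives the second bound.

(ii) We prove estimates in unweighted $L^2$ that are uniform in the degree $n$. They transfer to $\cX$ and $\cY$ because $\Omega$ commutes with $\partial_\sigma$ and $\Lambda$.

\emph{Upper bounds.} Suppose first that $a$ is a single Fourier mode of frequency $(l',q)$, whose coefficient has norm one. Then $\cB[a]\Lambda^{-1}$ is a sum over $h$ of maps that shift $l$ by $l'$ and $k^h$ by $q$. Its entries have modulus at most $|k^h||k^h+q|/\Lambda$, with $\Lambda$ evaluated before the shift. For a nonzero entry, $|k^h|$ and $|k^h+q|$ differ by a factor of at most $1+|q|$. The values of $\Lambda$ before and after the shift then differ by a factor of at most $(1+|q|)^2$. So the absolute column sums are at most $1+|q|$, and the absolute row sums are at most $(1+|q|)^3$. By Schur's test the norm is at most $(1+|q|)^2$.

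Conjugation by $\Omega$ multiplies each entry by a number within $\eta\exp(|l'|^{1/2}+|q|^{1/2})$ of $1$. For analytic $a$ we can sum over the modes, which gives
\begin{equation}\label{eq:upper}
\|\cB[a]u\|_{L^2}\le C\|\Lambda u\|_{L^2},\qquad
\|(\Omega\cB[a]\Omega^{-1}-\cB[a])u\|_{L^2}\le C\eta\|\Lambda u\|_{L^2}.
\end{equation}
The sums converge uniformly for $s\in\Sigma$. Hence $\cD$ is bounded and holomorphic, and $\|\cD^0-\cD\|\le C\eta$.

\emph{Property (a).} Let $s$ be real and fix $\sigma$. On mean-zero functions, $T=-\dv(a\nabla\,\cdot)$ is self-adjoint. Ellipticity and $H^2$ regularity give $T\ge c_0(-\Delta)$ and $T^2\ge c_0^2\Delta^2$ as forms, for some $c_0>0$. Let $T_h$ denote $T$ acting on $y^h$. Tensor products preserve the order of nonnegative forms, so $T_hT_{h'}\ge c_0^2\Delta_h\Delta_{h'}$ for $h\ne h'$ as well. Summing over all $h,h'$ gives $\|\cB u\|_{L^2}\ge c_0\|\Lambda u\|_{L^2}$.

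An integration by parts in $\sigma$ shows that
\[
\|\cD^0u\|_{L^2}^2=\|\partial_\sigma u\|_{L^2}^2+4\e^2\|\cB u\|_{L^2}^2+4\e\,\mathrm{Re}\,\langle u_1,\cB[\partial_\sigma a]u_2\rangle .
\]
By \eqref{eq:upper}, the last term has modulus at most $C\e\|u\|_{L^2}\|\Lambda u\|_{L^2}$. Young's inequality now gives (a).

\emph{Property (b).} For real $s$, the operator \eqref{eq:dirac} is skew-symmetric in $L^2$. This gives the inequality in (b). The same estimates hold uniformly along the segment joining $a$ to the identity matrix. At the identity matrix, $l-\cD^0$ is inverted by Fourier series. Bijectivity follows by the method of continuity.
\end{proof}

\subsection{Proof of Proposition \ref{p:exist}}\label{sec:proofexist}

In the variables $(\tau,\nu)$, define
\[
w_1^0=\int_{\tau_2}^{\tau_1}G_2(\theta,\tau_2,\nu)\,d\theta,\qquad
w_2^0=\int_{\tau_1}^{\tau_2}G_1(\tau_1,\theta,\nu)\,d\theta .
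\]
Then $D_jw_j^0=G_i$, and $w^0$ is periodic in $\sigma$. The functions $w^0_k$, $U_k$ and $S_k$ are polynomials in $\nu$ with analytic kernels. So they are bounded holomorphic $\cA$-valued functions of $s\in\Sigma$, and they remain so after applying $\Lambda$, $\partial_\sigma$ or $\partial_s$.

Put $w=w^0+\e u$. Then \eqref{eq:w} becomes \eqref{eq:abs}, with
\[
\cN=(\cD^0-\cD)u+2\begin{pmatrix}\cB w_2^0-Q_2(w)\\-\cB w_1^0+Q_1(w)\end{pmatrix}.
\]
The quantities $\Lambda w$, $D_kw$ and $\partial_kw=D_kw-\Gamma_k(S_k,w)$ are affine functions of $(u,\partial_su)\in\cY\times\cX$. By Lemma \ref{lem:fock}(i), their coefficients are bounded uniformly in $\e$. Every term of $Q_i$ that contains $w$ carries a factor $\e$. Hence $\cN$ has the form required in Lemma \ref{lem:abs}, with
\[
n_0=C_\eta,\qquad n_1=C\eta+C_\eta\e,\qquad n_2=C_\eta\e .
\]

The threshold $\gamma_0$ depends on neither $\eta$ nor $\e$. We fix $\eta$ with $C\eta\le\gamma_0/2$, and then take $\e$ small. Lemma \ref{lem:abs} gives a solution $u$ that is real for real $s$. It is holomorphic on a fixed neighborhood of $[-2,2]$ and bounded there in $\cX$, uniformly in $\e$. Therefore every derivative of $w$ in $(s,\sigma,\nu)$ is bounded uniformly in $\e$. The same holds in the variables $(\tau,\mu)$, since the maps $\Phi_k^\tau$ are smooth and independent of $\e$. The square $[-\pi/2,\pi/2]^2$ lies in $\{|s|\le2\}$, so the proof is complete.\qed

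\section{Stability and the Nash Property}\label{sec:4}

The feedbacks of the solution \eqref{eq:ansatz} are
\begin{equation}\label{eq:fb2}
\bar\alpha_i=\nabla\log\rho_i(\tau_i,x_i)-\e\nabla_{x_i}\frac{\delta w_i}{\delta\mu},\qquad
\bar\beta_i=-\e\cos^2\tau_i\,\partial_i(U_i+\e w_i).
\end{equation}
They are bounded and Lipschitz.

\subsection{Global Stability}

\begin{proposition}\label{p:stab}
For all small $\e$, the solution of Proposition \ref{p:exist} is stabilizing.
\end{proposition}

\begin{proof}
In this proof $\|\cdot\|$ is the norm of $L^2(\T^{2d})$, and constants do not depend on $\e$ or $m_0$. We call a smooth function \emph{regular} if it is bounded, together with each of its derivatives, uniformly in $\e$.

\emph{Step 1: the law.} By \eqref{eq:fb2}, $\dot\tau_k$ is $\e^2$ times a regular function of $(\tau,\nu)$. For $\Psi=\int\phi\,d\nu$ we have $D_k\Psi=0$. Along the equilibrium flow this gives
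\[
\dot\Psi=\cB\Psi-\sum_k\big(\e\Gamma_k(w_k,\Psi)+\dot\tau_k\Gamma_k(S_k,\Psi)\big).
\]
By \eqref{eq:gauge}, there is a regular vector field $\mathsf b(\tau,\nu,y)$ such that
\begin{equation}\label{eq:FP}
\partial_t\nu=\dv(a\nabla\nu)+\e\dv(\nu\,\mathsf b).
\end{equation}
In particular, $\nu_t$ has a smooth density for $t>0$. For small $\e$ and some $\lambda>0$, energy estimates and Poincar\'e's inequality give
\[
\frac d{dt}\|\nu-1\|^2\le-\lambda\|\nabla\nu\|^2+C\e^2,\qquad
\frac d{dt}\|\nabla\nu\|^2\le C\|\nabla\nu\|^2+C\e^2 .
\]
Adding a small multiple of the second inequality to the first, we obtain
\begin{equation}\label{eq:fast}
\|\nu_t-1\|_{H^1}\le C\e\qquad\text{for all large }t .
\end{equation}

\emph{Step 2: the signals.} Put $\xi_j=\e^3v_i(z_t,\mu_t)$. By \eqref{eq:ansatz}, $\xi_j-g(\tau_j)$ is $\e^2$ times a regular function. Let $L_i(\tau,\nu)=F_i+\frac12\Gamma_i(U_i,U_i)$. Then $\ell_i-L_i$ is $\e$ times a regular function, and
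\[
L_i(\tau,1)=c_i+p_j(g(\tau_1),g(\tau_2)).
\]
The identity \eqref{eq:id} gives
\begin{equation}\label{eq:slow}
\dot\xi_j=-\e^3(\ell_i-c_i)=-\e^3\big(p_j(\xi)+r_j\big),
\end{equation}
where
\[
r_j=\big[L_i(\tau,\nu)-L_i(\tau,1)\big]+\big[\ell_i-L_i\big]+\big[p_j(g(\tau_1),g(\tau_2))-p_j(\xi)\big].
\]
By \eqref{eq:fast}, $|r_j|\le C\e\le\gamma/2$ for large $t$. Property (P1) shows that both $\xi_j$ eventually stay at or below $\xi_+$. After that, (P2) shows that both eventually stay at or above $\xi_-$.

\emph{Step 3: contraction.} Consider two trajectories, the second marked by tildes, at times when both satisfy \eqref{eq:fast} and stay in $[\xi_-,\xi_+]^2$. Put
\[
\mathsf x=\|\nu-\tilde\nu\|,\qquad \mathsf y=\max_j|\xi_j-\tilde\xi_j| .
\]
Since $g'\ge1$, we have $|\tau-\tilde\tau|\le C(\mathsf y+\e^2\mathsf x)$. Subtract the two equations \eqref{eq:FP}. Besides $\dv(a\nabla(\nu-\tilde\nu))$, the result contains the divergence of
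\[
(a-\tilde a)\nabla\tilde\nu+\e(\nu-\tilde\nu)\mathsf b+\e\tilde\nu(\mathsf b-\tilde{\mathsf b}).
\]
By \eqref{eq:fast}, this field has norm at most $C\e(\mathsf x+\mathsf y)$. Hence, for some $\lambda'>0$,
\[
\frac d{dt}\mathsf x^2\le-\lambda'\mathsf x^2+C\e^2\mathsf y^2 .
\]

The $\tau$-derivative of the first bracket in $r_j$ is $O(\e)$, again by \eqref{eq:fast}. Since $p_j$ has bounded derivatives, it follows that $|r_j-\tilde r_j|\le C(\mathsf x+\e\mathsf y)$. Subtract the equations \eqref{eq:slow} at an index that attains $\mathsf y$, and use (P3). This gives
\[
\frac d{dt}\mathsf y^2\le\e^3\big(-\gamma\mathsf y^2+C\mathsf x^2\big)\qquad\text{a.e.}
\]
For small $\e$, the quantity $\mathsf y^2+\e^2\mathsf x^2$ therefore decays at an exponential rate of at least $\gamma\e^3/2$.

Apply this to a trajectory and its time shifts by $h\in[0,1]$. It follows that $(\xi_t,\tau_t,\nu_t)$ converges. The limit of $\xi_t$ is finite, so the limit of $\tau_t$ lies in the open square. Thus $(z_t,\mu_t)$ converges to some $(z^*,\mu^*)$. By the same contraction, this limit does not depend on $m_0$.

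Finally, $\bar\beta$ is deterministic, so
\[
Z_t-z_t=e^{-t}(Z_0-z_0)+\sqrt2\int_0^te^{-(t-t')}dB_{t'} .
\]
The stochastic integral is independent of $X_t$. Hence $m_t$ converges in $\mathbb W_2$ to the product of $\mu^*$ and the Gaussian law with mean $z^*$ and identity covariance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Let $c\in\intr\cF$, and choose $\rho^*$ satisfying \eqref{eq:strict}. By Assumption \ref{asm:F}, there is a smooth mean-zero function $\varphi_j$ such that the derivative of $F_i$ in its second argument, in the direction $\varphi_j$, is nonzero at some point of $\cP_+^2$. On the segment from $\rho^*$ to that point, this derivative is a nonzero polynomial. Two successive small changes of $\rho^*$ therefore make it nonzero at $\rho^*$ for both $i=1$ and $i=2$, while preserving \eqref{eq:strict}. Then \eqref{eq:harm} holds for $\hat\rho_j=\rho_j^*+h_j\varphi_j$, with $h_j$ small and of the right sign. Propositions \ref{p:exist} and \ref{p:stab} give $c\in\cK$.

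For the converse, let $\bar\mu_{i,T}=T^{-1}\int_0^T\mu_{i,t}\,dt$. For any control and any smooth $\phi$, It\^o's formula and the inequality $|\alpha|^2\ge-2\alpha\cdot\nabla\phi-|\nabla\phi|^2$ give
\begin{equation}\label{eq:fisher}
\frac1T\int_0^T\E|\alpha_{i,t}|^2dt\ge\int(2\Delta\phi-|\nabla\phi|^2)\,d\bar\mu_{i,T}-\frac{4\|\phi\|_\infty}T .
\end{equation}
For a stabilizing solution, let $T\to\infty$ and take the supremum over $\phi$. Proposition \ref{p:ver} then yields $c_i\ge\bar\ell_i(\mu_i^*,\mu_j^*)$. Hence $\cK\subset\cF$.\qed

\subsection{Proof of Theorem \ref{thm:2}}

The function $\lambda_i$ is weakly continuous, since
\[
|\lambda_i(\varpi)-\lambda_i(\varpi')|\le\sup_{\mu_i}|F_i(\mu_i,\varpi)-F_i(\mu_i,\varpi')|.
\]
Starting from $\rho\in\cP_+$ and using the drift $\nabla\log\rho$ in \eqref{eq:threat}, we also get
\begin{equation}\label{eq:lam}
\lambda_i(\varpi)\le\bar\ell_i(\rho,\varpi).
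\end{equation}

(i) Let $c\in\intr\mathcal E$. Choose $\rho^*$ satisfying \eqref{eq:strict}, and choose $\hat\rho_j\in\cP_+$ with $\lambda_i(\hat\rho_j)>c_i$. By \eqref{eq:lam} and \eqref{eq:strict}, $F_i(\rho_i^*,\hat\rho_j)>F_i(\rho_i^*,\rho_j^*)$. Concavity then gives \eqref{eq:harm}. In Lemma \ref{lem:path}, take $\varpi_j:=\rho_j(\pi/2)$ so close to $\hat\rho_j$ that $\lambda_i(\varpi_j)>c_i$. We show that the resulting stabilizing solution is robust for small $\e$.

By \eqref{eq:threat}, there are $\kappa,T_1>0$ such that, for every control and every $t_0\ge0$,
\begin{equation}\label{eq:block}
\int_{t_0}^{t_0+T_1}\Big(F_i(\mu_{i,t},\varpi_j)+\tfrac12\E|\alpha_{i,t}|^2\Big)dt\ge(c_i+\kappa)T_1 .
\end{equation}
The diffusion with drift $\nabla\log\varpi_j$ converges to $\varpi_j$ in total variation, uniformly in its initial law. By Girsanov's theorem and Pinsker's inequality, an adapted change of the drift of size at most $\delta$, during a time $T_2$, changes the law by at most $C\delta\sqrt{T_2}$. By \eqref{eq:fb2}, the drift of $X_j$ is uniformly close to $\nabla\log\varpi_j(X_j)$ when $\e$ is small and $\tau_j$ is close to $\pi/2$.

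We can therefore choose $T_2$, then $\bar\tau<\pi/2$, and then $\e$, such that under any deviation of player $i$,
\begin{equation}\label{eq:punish}
\tau_j\ge\bar\tau\ \text{ on }[t-T_2,t]\quad\Longrightarrow\quad F_i(\mu_{i,t},\mu_{j,t})\ge F_i(\mu_{i,t},\varpi_j)-\kappa .
\end{equation}

Fix a deviation and a horizon $T$. The path $t\mapsto\tau_{j,t}$ is deterministic and continuous. Let $T_0$ be the last time in $[0,T]$ at which $\tau_j\le\bar\tau$, with $T_0=0$ if there is none. By \eqref{eq:ansatz}, $v_i$ is bounded above on $\{\tau_j\le\bar\tau\}$, say by $V$. Then \eqref{eq:id} gives
\[
\int_0^{T_0}(\ell_i-c_i)\,dt\ge\min\{0,\ v_i(m_0)-V\}.
\]
On $[T_0+T_2,T]$, apply \eqref{eq:block} and \eqref{eq:punish} to consecutive intervals of length $T_1$. The integral of $\ell_i-c_i$ over each of them is nonnegative. The rest of $[T_0,T]$ has length at most $T_1+T_2$, and $\ell_i$ is bounded below. Hence $\int_0^T(\ell_i-c_i)\,dt$ is bounded below, uniformly in $T$ and in the deviation. This proves \eqref{eq:NE}.

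(ii) Fix $\varpi$, and take nearly optimal controls in \eqref{eq:threat} along a sequence $T\to\infty$. Along a subsequence, $\bar\mu_{i,T}$ converges to some $\mu_i$. Jensen's inequality and \eqref{eq:fisher} give $\lambda_i(\varpi)\ge\bar\ell_i(\mu_i,\varpi)$. Smoothing $\mu_i$ and using \eqref{eq:lam}, we obtain
\[
\lambda_i(\varpi)=\inf_{\rho\in\cP_+}\bar\ell_i(\rho,\varpi).
\]
The function $\bar\ell_i$ is finite and convex in $\rho\in\cP_+$. It is continuous and concave in $\varpi$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem \cite{Fan} allows us to exchange the infimum and the maximum. This proves \eqref{eq:minmax}.

Now let $c\in\cK_{\rm rob}$. For $\rho\in\cP_+$, consider the deviation $\alpha_i=\nabla\log\rho(X_i)$, $\beta_i=0$. Under it $\mu_{i,t}\to\rho$, so \eqref{eq:NE} gives $c_i\le\max_\varpi\bar\ell_i(\rho,\varpi)$. Hence $c_i\le\bar c_i$. Since $c\in\cF$ by Theorem \ref{thm:1}, we have $c\in\mathcal E$.\qed

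\section{Conclusion}\label{sec:5}

For the game \eqref{eq:X}--\eqref{eq:ell} under Assumption \ref{asm:F}, the Master equations have a global smooth stabilizing solution for every strictly feasible pair of constants. Smoothness and a unique, globally attracting invariant law therefore do not determine the constants. For convex--concave costs, admitting all deviations imposes one more restriction, individual rationality, and up to boundary points it imposes no other.

Three questions are left open. We have not decided which boundary points of $\cF$ or $\mathcal E$ are attained. We do not know whether Theorem \ref{thm:2} holds without signals, since our construction needs an unbounded coordinate for each player. Finally, the skew-adjoint structure of \eqref{eq:dirac} uses the pairing of two players, and we have not treated larger games.

\begin{thebibliography}{99}
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
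\bibitem{Ang} S. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 1990.
\bibitem{BZ} E. Bayraktar and A. Zitridis. Long-time behavior of first-order Hamilton--Jacobi equations in the Wasserstein space. arXiv:2611.01479.
\bibitem{BF} A. Bensoussan and J. Frehse. Ergodic Bellman systems for stochastic games in arbitrary dimension. \emph{Proc. Roy. Soc. London Ser. A} 449, 1995.
\bibitem{BHL} A. Bensoussan, T. Huang and M. Lauri\`ere. Mean field control and mean field game models with several populations. arXiv:1810.00783.
\bibitem{BP} A. Bressan and F. S. Priuli. Infinite horizon noncooperative differential games. \emph{J. Differential Equations} 227, 2006.
\bibitem{BS} A. Bressan and W. Shen. Semi-cooperative strategies for differential games. \emph{Internat. J. Game Theory} 32, 2004.
\bibitem{BCR} R. Buckdahn, P. Cardaliaguet and C. Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.} 43, 2004.
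\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.
\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.
\bibitem{EV} J. C. Ely and J. V\"alim\"aki. A robust folk theorem for the prisoner's dilemma. \emph{J. Econom. Theory} 102, 2002.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39, 1953.
\bibitem{LL} G. Lambrecht and M. Lauri\`ere. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.
\bibitem{LO} C. D. Levermore and M. Oliver. Analyticity of solutions for a generalized Euler equation. \emph{J. Differential Equations} 133, 1997.
\bibitem{Mos} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{Pic} M. Piccione. The repeated prisoner's dilemma with imperfect private monitoring. \emph{J. Econom. Theory} 102, 2002.
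\bibitem{SWXZ} Q. Song, G. Wang, Z. Q. Xu and C. Zhu. Ergodic McKean--Vlasov games: verification theorems and linear-quadratic applications. arXiv:2505.01972.
\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040.
\bibitem{TM} S. Tsutsui and K. Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. \emph{J. Econom. Theory} 52, 1990.
\end{thebibliography}

\end{document}
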